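\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\WL}{\textsc{wl}}
\DeclareMathOperator{\tr}{tr}

\title{One Fair Dataset for Every Task:\\ A Square-Root Law for Mollification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data is pre-processed for fairness so that it can be handed to users whose tasks are unknown. We determine how much utility this costs. For $K$ labels, we construct one release on which every downstream decision is fair. It gives every task with nonnegative utilities at least a $1/\sqrt K$ fraction of the value of the best fair rule designed for that task. More precisely, if a tailored fair rule beats the best constant decision by a factor $\lambda$, the release beats it by a factor at least $\lambda^2/K$. The release is the fair classifier with the largest product of per-class recalls. The guarantee holds for every constraint preserved by post-processing and mixing, including statistical rate, equalized odds, individual fairness and differential privacy. For attribute-blind rules under exact parity, $\lambda^2/K$ is optimal up to an additive $1$, and $\sqrt K$ up to a factor $2$. In contrast, the fair release closest to the data in KL divergence can lose a factor $\Omega(K)$. We give a boosting algorithm that finds our release. For continuous labels, with utilities spanned by $d$ sufficient statistics, we show that a single release loses a factor $O(d^{2/3})$.
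\end{abstract}

\section{Introduction}

The main reason to repair data, and not the models trained on it, is that the repair is done once. The owner of the data need not know which decisions will be made or how they will be scored. This motivates the optimization methods of \citet{calmon} and \citet{celis}, and the boosting method of \citet{soen}. The last of these casts pre-processing as \emph{mollification}: fix a set of admissible distributions, called a mollifier, and move towards its element closest to the data in KL divergence. The notion comes from private sampling \citep{husain}.

\citet{soen} prove guarantees on the fairness of the data. They raise the question of what happens downstream and study it experimentally. Two things are wanted there: every downstream decision should be fair, and it should be nearly as useful as a fair decision designed for its own task. For binary labels and exact parity, both can be had with no loss in a natural model, but with three labels this already fails \citep{he}. The general bound that is immediate for $K$ labels is a loss of a factor $K$, achieved by ignoring the data. We ask what the true loss is, and which element of a mollifier attains it.

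\paragraph{Our Contributions}
We show that the worst-case loss is $\Theta(\sqrt K)$. The upper bound (Theorem~\ref{thm:main}) holds for all mollifiers, with no dependence on the features, the number of groups or the number of tasks. It is attained by maximizing the product of per-class recalls, which we do by boosting a weak fair learner (Theorem~\ref{thm:boost}). For continuous labels we bound the loss by $3d^{2/3}$, where $d$ counts the sufficient statistics of the tasks (Theorem~\ref{thm:stat}). KL projection is the wrong objective for this purpose: in the worst case it is within a constant of ignoring the data (Theorem~\ref{thm:kl}). Finally, we prove a matching lower bound for statistical rate (Theorem~\ref{thm:blind}). Observing the sensitive attribute, weakening the fairness budget or publishing several datasets gains only logarithmic factors (Theorem~\ref{thm:aware}). Table~\ref{tab} collects the bounds.

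\paragraph{Related Work}
The closest work asks when one release is \emph{exactly} optimal for all tasks. \citet{he} prove that this holds for a binary state observed by the sender, and give a counterexample with three states. \citet{strack} describe the undominated signals that are independent of a protected attribute, and \citet{ercan} classifies the sources for which a greatest one exists. In differential privacy, a universally optimal mechanism exists for counts \citep{ghosh} but not for richer queries \citep{brenner}. Our results quantify the loss when no such optimum exists. \citet{zhang} does so for local differential privacy under a different measure, the gain over a constant decision, and finds the optimal ratio $1/(2^{K-1}-1)$. We compare the two in Section~\ref{sec:moll}.

Within fairness, \citet{lechner} show limits of task-agnostic representations. \citet{sharma} seek the KL-nearest distribution whose cost-sensitive Bayes classifiers are all fair. \citet{hu} learn one predictor for many constrained tasks, but rely on each user to enforce the constraint. Our users need not know that there is one.

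The tools have earlier sources. Our objective is Nash's product, and its optimality condition is proportional fairness \citep{kelly}. Reducing a task to guessing the label recalls the ``miracle theorem'' of \citet{alvim}. A squared guarantee appears in \citet{barnum}, and a square root obtained by balancing an informed choice against a blind one appears in voting \citep{ebadian}. The algorithm is a Frank--Wolfe method on recalls \citep{narasimhan}, analyzed in the manner of \citet{khachiyan}. Theorem~\ref{thm:stat} uses the determinant argument of \citet{lewis} and maximal-volume bases \citep{goreinov}. The hard instances are modeled on random access codes \citep{ambainis}.

\section{Setting and Motivation}

Let $(X,Y,S)\sim\PP$ consist of features, a label and a sensitive attribute. The features lie in any measurable space and $S$ takes finitely many values. Except in Section~\ref{sec:stat}, $Y\in[K]$ with $K\ge2$ and $\pi_y=\PP(y)>0$. As in \citet{soen}, data has \emph{statistical rate} $\tau$ if $\PP(y\mid s)\ge\tau\,\PP(y\mid s')$ for all $s,s'$; we require this of every label. It has \emph{representation rate} $1$ if all groups are equally likely. Proofs appear in the Appendix.

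A \emph{rule} $h$ is a Markov kernel from an observation $W$ to a finite set. We write $Z$ for its output. Rules are \emph{aware} if $W=(X,S)$ and \emph{blind} if $W=X$. A \emph{classifier} is a rule with outputs in $[K]$, and its \emph{recalls} are
\[
r_y(h)=\PP(Z=y\mid Y=y).
\]

\begin{definition}\label{def:moll}
A \textbf{mollifier of rules} is a nonempty set $\M$ of rules with two properties.
\begin{itemize}
\item[(M1)] If $h\in\M$, then $h$ followed by any Markov kernel between finite sets is in $\M$.
\item[(M2)] If $h_1,\dots,h_n\in\M$, then the rule that draws an independent index $i\in[n]$ from a fixed distribution and outputs $(i,Z_i)$ is in $\M$.
\end{itemize}
Rules in $\M$ are called \textbf{fair}. We call $\M$ \textbf{closed} if the recall vectors of its classifiers form a closed set.
\end{definition}

A mollifier contains all constant rules, and all convex combinations of its classifiers. Our main example, for $\tau\in(0,1]$, is
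\[
\M_\tau=\bigl\{h:\ \PP(Z=z\mid s)\ge\tau\,\PP(Z=z\mid s')\ \text{ for all } z,s,s'\bigr\},
\]
which is closed in both its aware and blind versions. Equalized odds, parity over overlapping groups, the Lipschitz condition of \citet{dwork} in total variation, and differential privacy in $W$ also satisfy (M1) and (M2). So does any intersection of these.

\begin{definition}
A \textbf{task} $u$ is a finite set of actions with utilities $u(a,y)\ge0$. Define
\[
V_0(u)=\max_a\E\,u(a,Y),\qquad
V(h,u)=\sum_z\max_a\E\bigl[u(a,Y)\one\{Z=z\}\bigr],
\]
and $V^*(u)=\sup_{h\in\M}V(h,u)$. We consider tasks with $V_0(u)>0$. The \textbf{lift} of $h$ on $u$ is $V(h,u)/V_0(u)$, and the \textbf{fair lift} of $u$ is $\lambda(u)=V^*(u)/V_0(u)$. The \textbf{price} of $h$ is $\sup_u V^*(u)/V(h,u)$.
\end{definition}

Thus $V(h,u)$ is what a user obtains from the output of $h$, and $V^*(u)$ is what perfect in-processing obtains. We always have
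\begin{equation}\label{eq:trivial}
V_0(u)\le V(h,u)\le\sum_y\pi_y\max_a u(a,y)\le K\,V_0(u),
\end{equation}
so every rule has price at most $K$.

\subsection{Why Mollify Rules?}\label{sec:why}

Fair data alone does not make decisions fair. Let $X_1,X_2$ be independent uniform bits, let $S=X_1\oplus X_2$, and let $Y=(J,X_J)$ for an independent uniform $J\in\{1,2\}$. This distribution has statistical and representation rate $1$, so KL projection onto fair data leaves it unchanged. Now let ``accept'' pay $X_J$ and ``reject'' pay $3/4$. The Bayes decision accepts exactly when $X_1=X_2=1$. It accepts half of one group and nobody in the other.

The example also shows why the problem is not trivial. Each of $X_1$ and $X_2$ is an exactly fair rule, but the pair reveals $S$. A single release must choose between them, or compromise.

\section{The Nash Release}

\subsection{Released Distribution}

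Given a fair rule $h$, append its output to each record and redraw the label from that output:
\[
\QQ_h(x,s,z,y)=\PP(x,s)\,h(z\mid w)\,\PP(y\mid z).
\]
At deployment, $Z$ is computed from $W$ in the same way.

\begin{lemma}\label{lem:release}
Let $h\in\M$. For every task $u$, the Bayes decision under $\QQ_h$, with ties broken in a fixed order, is a function of $Z$. On $\PP$ it is fair and has expected utility $V(h,u)$. If $\M=\M_\tau$, then $\QQ_h$ has statistical rate $\tau$. All of this remains true when the groups in $\QQ_h$ are reweighted to representation rate $1$.
\end{lemma}

If only $(Z,Y)$ is published, then by (M1) every downstream model is fair, however it is trained. So is any tuple of such models. It remains to choose $h$.

\begin{definition}
A \textbf{Nash release} is a classifier $h\in\M$ that maximizes $\prod_{y=1}^K r_y(h)$.
\end{definition}

\subsection{Utility Guarantees}

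\begin{theorem}\label{thm:main}
Every closed mollifier has a Nash release $h$. For every task $u$,
\[
V(h,u)\,V_0(u)\ \ge\ \frac{V^*(u)^2}{K}.
\]
Hence the lift of $h$ on $u$ is at least $\max\{1,\lambda(u)^2/K\}$, and the price of $h$ is at most $\sqrt K$.
\end{theorem}

The proof imitates a competing fair rule in two ways. The first trusts the released label, which works for classes of high recall. The second ignores the release. Optimality of $h$ implies that no fair rule can make sharp distinctions among many classes of low recall, so a constant action does well on those. The two guarantees are reciprocal, and Cauchy--Schwarz combines them.

The guarantee is strongest for the tasks where features matter most: the fraction of $V^*(u)$ retained is at least $\lambda(u)/K$. For instance, if the labels are equally likely and some fair classifier has accuracy $\alpha$, the release supports accuracy $\alpha^2$. The proof also bounds the price by $1/\min_y r_y(h)$, which the owner of the data can measure.

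Theorem~\ref{thm:main} can be read as a composition theorem. Any number of separately fair rules can be replaced by rules that are \emph{jointly} fair, with the same budget, each keeping a $1/\sqrt K$ fraction of its utility.

\subsection{Boosting and Convergence}

We find the release with a learner for a single task, namely fair classification with class weights.

\begin{definition}[WLA]
A learner $\WL$ satisfies the \textbf{weak learning assumption} with $\gamma\in(0,1]$ if, for every $\omega\in(0,\infty)^K$, it returns a classifier $g\in\M$ with
\[
\sum_y\omega_y r_y(g)\ \ge\ \gamma\sup_{g'\in\M}\sum_y\omega_y r_y(g').
\]
\end{definition}

Algorithm~\ref{alg} repeatedly raises the weight of the classes that are currently served worst.

\begin{algorithm}[t]
\caption{\textsc{RecallBoost}$(\WL,\varepsilon,n)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\beta\gets\varepsilon/K$;\quad $\alpha\gets\varepsilon/((1+\varepsilon)K)$
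\STATE $h\gets$ uniform guess;\quad $\rho_y\gets1/K+\beta$ for all $y$
\LOOP
\STATE $g\gets\WL(1/\rho_1,\dots,1/\rho_K)$
\STATE $\sigma_y\gets\beta+{}$(empirical recall of $g$ on $n$ fresh examples of class $y$)
\STATE \textbf{if} $\sum_y\sigma_y/\rho_y\le(1+\varepsilon)K$ \textbf{then return} $h$
\STATE $h\gets(h+\alpha g)/(1+\alpha)$;\quad $\rho\gets(\rho+\alpha\sigma)/(1+\alpha)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:boost}
Let $\M$ be any mollifier, let $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$, and suppose that $\WL$ satisfies the WLA with $\gamma$. Every iterate of Algorithm~\ref{alg} is fair, and it stops within $T=1+8\varepsilon^{-2}K\ln K$ calls to $\WL$. If $n\ge3K\varepsilon^{-3}\ln(2KT/\delta)$, then with probability at least $1-\delta$ its output satisfies, for all tasks at once,
\[
V(h,u)\,V_0(u)\ \ge\ (1-4\varepsilon)\,\gamma\,\frac{V^*(u)^2}{K}.
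\]
\end{theorem}

A weak learner therefore raises the bound on the price by a factor of only $\gamma^{-1/2}$. Fairness requires only that $\WL$ return fair classifiers. It does not depend on $\gamma$, on the number of rounds or on the sampling error.

\subsection{Continuous Labels and Sufficient Statistics}\label{sec:stat}

Now let $Y$ take values in any measurable space, and fix an integrable map $\phi(Y)\in\R^d$. A \emph{$\phi$-task} has utilities $u(a,y)=\langle u_a,\phi(y)\rangle\ge0$. Polynomial utilities of a real outcome are an example. The statistics and the coefficients may have either sign, so there need not be any classes to recall. Ignoring the data has price at most $d$, and a polynomial improvement is again possible.

\begin{theorem}\label{thm:stat}
For every mollifier $\M$ and every $\phi$, there is a rule $h\in\M$ whose lift on every $\phi$-task $u$ is at least
\[
\max\Bigl\{1,\ \frac{\lambda(u)^3}{16\,d^2}\Bigr\}.
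\]
In particular, its price over $\phi$-tasks is at most $3d^{2/3}$.
\end{theorem}

Here a determinant replaces the product of recalls. We show that the utility vectors of a task with fair lift $\lambda$ span a large volume in $\lfloor\lambda\rfloor$ dimensions, and that one fair rule detects every such volume.

\begin{table}[t]
\caption{Worst-case price. Lower bounds are for $\M_\tau$, at the values of $K$ given in the theorems.}\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
Release & Upper bound & Lower bound\\
\midrule
KL projection & $K$ & $\tau K/4$\\
Best blind rule & $\sqrt K$ & $\tau\lfloor\sqrt K\rfloor/2$\\
Best aware rule & $\sqrt K$ & $\Omega\bigl(\sqrt{K/\ln(K/\tau)}\bigr)$\\
Best of $N$ aware rules & $\sqrt K$ & $\Omega\bigl(\tau\sqrt{K/\ln(KN)}\bigr)$\\
Best blind rule, $d$ statistics & $3d^{2/3}$ & $\tau\lfloor\sqrt d\rfloor/2$\\
\bottomrule
\end{tabular}
\end{table}

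\section{Mollifier Interpretation}\label{sec:moll}

By Lemma~\ref{lem:release}, the distributions $\QQ_h$ with $h\in\M_\tau$, with $Z$ marginalized out, lie in the fair mollifier of \citet{soen}. They also pass fairness downstream. Mollification would select among them by minimizing
\[
\KL(\PP_h\,\|\,\QQ_h)=H(Y\mid Z)-H(Y\mid X,S),
\]
where $\PP_h$ is the true joint law of $(X,S,Z,Y)$ and $H$ is entropy in nats. This choice can be nearly as bad as possible.

\begin{theorem}\label{thm:kl}
For every even $K\ge4$ there is a distribution such that, for all $\tau\in(0,1]$, every minimizer of $\KL(\PP_h\,\|\,\QQ_h)$ over aware rules in $\M_\tau$ has price at least $\tau K/4$.
\end{theorem}

The KL objective is affine under the mixing in (M2). Given two incompatible fair rules, it gains nothing from a compromise and takes the better one. The objective $\sum_y\ln r_y$ takes its logarithm after mixing, so it never abandons a class.

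Theorem~\ref{thm:main} also applies to privacy, where mollifiers originated. For any $K$-valued query and any privacy budget, one differentially private mechanism serves all users within a factor $\sqrt K$. This is consistent with the exponentially small ratio of \citet{zhang}, which concerns $V-V_0$. Our theorem shows that such a ratio needs tasks of small fair lift. If $\lambda(u)\ge2\sqrt K$, the Nash release retains at least a fraction
\[
\frac{\lambda(u)^2/K-1}{\lambda(u)-1}\ \ge\ \frac{3}{2\sqrt K}
\]
of $V^*(u)-V_0(u)$.

\section{Hard Instances}

Our lower bounds are stated for rules, but they cover any pre-processing that makes all Bayes decisions fair. Given finitely many tasks, form the task whose actions are tuples and whose utility is the sum. With lexicographic tie-breaking, its Bayes decision is the tuple of the individual decisions. That tuple is then a single fair rule, at least as useful on each task as the individual decision.

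\begin{theorem}\label{thm:blind}
Let $\lambda\ge2$ be an integer dividing $K$. There is a distribution with $K$ labels, and with statistical and representation rate $1$, that has the following property. There are $K/\lambda$ tasks of fair lift $\lambda$, each solved optimally by an exactly fair rule, such that every blind rule in $\M_\tau$ has lift at most
\[
\frac1\tau\Bigl(1+\frac{\lambda(\lambda-1)}{K}\Bigr)
\]
on one of them. Consequently, for every $K\ge4$, there is a distribution on which every blind rule in $\M_\tau$ has price at least $\tau\lfloor\sqrt K\rfloor/2$.
\end{theorem}

For $\tau=1$, the best lift that can be guaranteed thus lies between $\lambda^2/K$ and $\lambda^2/K+1$. There is a threshold at $\lambda=\sqrt K$. Far below it, a task can lose essentially all the benefit of the data. Far above it, the worst-case lift is $(1+o(1))\lambda^2/K$.

The next result tests three possible ways around this bound.

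\begin{theorem}\label{thm:aware}
Let $n\ge2$ be an integer and $\tau\in(0,1]$.
\begin{itemize}
\item[(a)] Let $K=n\lceil n\ln(n/\tau)\rceil$. There is a distribution with $K$ labels, and with statistical and representation rate $1$, on which every aware rule in $\M_\tau$ has price at least $n/e$. Here $n\ge\sqrt{K/(2\ln(K/\tau))}$.
\item[(b)] Let $N\ge1$, $m=\lceil n\ln(nN)\rceil$ and $K=mn$. There is a distribution with $K$ labels and $m$ groups such that, for any $N$ aware rules in $\M_\tau$, some task has $V^*(u)=1$ and value at most $e/(\tau n)$ under each of them. Here $n\ge\sqrt{K/(2\ln(KN))}$.
\end{itemize}
\end{theorem}

By (a), the exponent $1/2$ survives even a budget as weak as $\tau=\exp(-K^{o(1)})$. By (b), it survives a menu of $\exp(K^{o(1)})$ datasets from which each user picks one, and it does not require exponentially many groups.

\section{Limitations and Conclusion}

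One fair release can serve every task at a price of $\sqrt K$. This order is optimal, and it is reached by maximizing the product of recalls where KL projection fails. We close with the limits of these results.

First, the price is a worst case and concerns total nonnegative utility. It says little about tasks whose fair lift is close to $1$, and particular distributions may admit much better releases.

Second, some gaps remain. The bounds differ by a factor $2/\tau$ for blind rules and by a factor $O(\sqrt{\ln(K/\tau)})$ for aware ones. For $d$ general statistics we place the exponent in $[1/2,2/3]$ but do not determine it, and Theorem~\ref{thm:stat} gives no algorithm.

Third, the release must be computed at deployment, and Algorithm~\ref{alg} assumes a learner that is fair on $\PP$. It reduces pre-processing for all tasks to in-processing for one, and does not remove the difficulty of the latter. We report no experiments.

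\begin{thebibliography}{99}\small
\bibitem[Alvim et al.(2012)]{alvim} M.~Alvim, K.~Chatzikokolakis, C.~Palamidessi, G.~Smith. Measuring information leakage using generalized gain functions. \emph{CSF}, 2012.
\bibitem[Ambainis et al.(2002)]{ambainis} A.~Ambainis, A.~Nayak, A.~Ta-Shma, U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{J.~ACM}, 2002.
\bibitem[Barnum and Knill(2002)]{barnum} H.~Barnum, E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J.~Math.\ Phys.}, 2002.
\bibitem[Brenner and Nissim(2010)]{brenner} H.~Brenner, K.~Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{FOCS}, 2010.
\bibitem[Calmon et al.(2017)]{calmon} F.~Calmon, D.~Wei, B.~Vinzamuri, K.~Ramamurthy, K.~Varshney. Optimized pre-processing for discrimination prevention. \emph{NeurIPS}, 2017.
\bibitem[Celis et al.(2020)]{celis} L.~E.~Celis, V.~Keswani, N.~Vishnoi. Data preprocessing to mitigate bias: a maximum entropy based approach. \emph{ICML}, 2020.
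\bibitem[Dwork et al.(2012)]{dwork} C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, R.~Zemel. Fairness through awareness. \emph{ITCS}, 2012.
\bibitem[Ebadian et al.(2022)]{ebadian} S.~Ebadian, A.~Kahng, D.~Peters, N.~Shah. Optimized distortion and proportional fairness in voting. \emph{EC}, 2022.
\bibitem[Ercan(2026)]{ercan} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228.
\bibitem[Ghosh et al.(2009)]{ghosh} A.~Ghosh, T.~Roughgarden, M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{STOC}, 2009.
\bibitem[Goreinov and Tyrtyshnikov(2001)]{goreinov} S.~Goreinov, E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp.\ Math.}, 2001.
\bibitem[He et al.(2021)]{he} K.~He, F.~Sandomirskiy, O.~Tamuz. Private private information. arXiv:2112.14356.
\bibitem[Hu et al.(2023)]{hu} L.~Hu, I.~Livni Navon, O.~Reingold, C.~Yang. Omnipredictors for constrained optimization. \emph{ICML}, 2023.
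\bibitem[Husain et al.(2020)]{husain} H.~Husain, B.~Balle, Z.~Cranko, R.~Nock. Local differential privacy for sampling. \emph{AISTATS}, 2020.
\bibitem[Kelly(1997)]{kelly} F.~Kelly. Charging and rate control for elastic traffic. \emph{Eur.\ Trans.\ Telecommun.}, 1997.
\bibitem[Khachiyan(1996)]{khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math.\ Oper.\ Res.}, 1996.
\bibitem[Lechner et al.(2021)]{lechner} T.~Lechner, S.~Ben-David, S.~Agarwal, N.~Ananthakrishnan. Impossibility results for fair representations. arXiv preprint, 2021.
\bibitem[Lewis(1979)]{lewis} D.~R.~Lewis. Ellipsoids defined by Banach ideal norms. \emph{Mathematika}, 1979.
\bibitem[Narasimhan et al.(2015)]{narasimhan} H.~Narasimhan, H.~Ramaswamy, A.~Saha, S.~Agarwal. Consistent multiclass algorithms for complex performance measures. \emph{ICML}, 2015.
\bibitem[Sharma et al.(2025)]{sharma} M.~Sharma et al. On optimal steering to achieve exact fairness. arXiv:2509.15759.
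\bibitem[Soen et al.(2020)]{soen} A.~Soen, H.~Husain, R.~Nock. Fair densities via boosting the sufficient statistics of exponential families. arXiv:2012.00188.
\bibitem[Strack and Yang(2024)]{strack} P.~Strack, K.~H.~Yang. Privacy-preserving signals. \emph{Econometrica}, 2024.
\bibitem[Zhang(2026)]{zhang} Z.~Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Huge Appendix\end{center}

\noindent Appendices~\ref{a:release}--\ref{a:stat} prove the upper bounds, and Appendices~\ref{a:kl}--\ref{a:aware} prove the lower bounds. Two facts are used repeatedly. By (M1), $V^*(u)$ is the supremum of $\E\,u(A,Y)$ over fair rules whose output $A$ is an action of $u$. Also, if $h\in\M_\tau$, then $\PP(z)\ge\min_{s'}\PP(z\mid s')\ge\tau\,\PP(z\mid s)$, so
\begin{equation}\label{eq:fair}
\PP(z\mid s)\le\PP(z)/\tau,\qquad \PP(s\mid z)\le\PP(s)/\tau.
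\end{equation}

\section{Proof of Lemma~\ref{lem:release}}\label{a:release}

\begin{proof}
We have $\QQ_h(y\mid x,s,z)=\PP(y\mid z)$. So the Bayes decision maximizes $\sum_y\PP(y\mid z)u(a,y)$ and depends only on $z$. It is fair by (M1), and its utility on $\PP$ is $V(h,u)$ by definition. If $h\in\M_\tau$, then
\[
\QQ_h(y\mid s)=\sum_z\PP(z\mid s)\PP(y\mid z)\ \ge\ \tau\sum_z\PP(z\mid s')\PP(y\mid z)=\tau\,\QQ_h(y\mid s').
\]
Changing the marginal of $S$ alters neither $\QQ_h(y\mid x,s,z)$ nor $\QQ_h(y\mid s)$.
\end{proof}

We also verify that $\M_\tau$ is closed. Classifiers form a weak$^*$ compact subset of $L^\infty(\PP_W)^K$, where $\PP_W$ is the law of $W$. The recalls and the probabilities $\PP(z\mid s)$ are integrals of $h$ against densities in $L^1(\PP_W)$, so they are weak$^*$ continuous. Hence the fair classifiers form a compact set, with a compact set of recall vectors.

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

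The following lemma contains both ways of imitating a fair rule.

\begin{lemma}\label{lem:two}
Let $u$ be a task and let $f\in\M$ output an action $A$. Put
\[
v_a(y)=\PP(A=a\mid Y=y),\qquad c_y=\pi_y\sum_a v_a(y)\,u(a,y),
\]
so that $\sum_y c_y=\E\,u(A,Y)$.
\begin{itemize}
\item[(i)] For every classifier $h$, we have $\sum_y r_y(h)\,c_y\le V(h,u)$.
\item[(ii)] If $\rho\in(0,\infty)^K$ satisfies $\sum_y r_y(g)/\rho_y\le\kappa$ for all classifiers $g\in\M$, then $\sum_y c_y/\rho_y\le\kappa\,V_0(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) When $h$ outputs $z$, play action $a$ with probability $v_a(z)$. The event $\{Z=Y=y\}$ has probability $\pi_y r_y(h)$ and contributes $r_y(h)c_y$ to the expected utility. All other events contribute a nonnegative amount. No randomized use of $Z$ earns more than $V(h,u)$.

(ii) For each action, let $b_a=\max_y v_a(y)/\rho_y$, attained at $y(a)$. The classifier $g$ that outputs $y(A)$ is fair by (M1), and $r_y(g)=\sum_{a:\,y(a)=y}v_a(y)$. Therefore
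\[
\sum_a b_a=\sum_y r_y(g)/\rho_y\le\kappa.
\]
Since utilities are nonnegative,
\[
\sum_y\frac{c_y}{\rho_y}=\sum_a\sum_y\frac{v_a(y)}{\rho_y}\,\pi_y u(a,y)\le\sum_a b_a\,\E\,u(a,Y)\le\kappa\,V_0(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The recall vectors of fair classifiers form a compact convex set, so a Nash release $h$ exists. The uniform guess is fair and has all recalls $1/K$, so $r_y:=r_y(h)>0$ for every $y$. For any classifier $g\in\M$, the function
\[
t\mapsto\sum_y\ln\bigl((1-t)r_y+t\,r_y(g)\bigr)
\]
is maximized over $[0,1)$ at $t=0$. Differentiating there gives $\sum_y r_y(g)/r_y\le K$. Apply Lemma~\ref{lem:two} with $\rho=r$ and $\kappa=K$. By Cauchy--Schwarz,
\[
\Bigl(\sum_y c_y\Bigr)^2\le\Bigl(\sum_y r_y c_y\Bigr)\Bigl(\sum_y\frac{c_y}{r_y}\Bigr)\le K\,V(h,u)\,V_0(u).
\]
Take the supremum over $f$. Since $V_0(u)\le V(h,u)$, we also get $V^*(u)^2\le K\,V(h,u)^2$. The bound $1/\min_y r_y$ on the price follows from part (i) alone.
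\end{proof}

\section{Proof of Theorem~\ref{thm:boost}}\label{a:boost}

\begin{proof}
Each iterate is a convex combination of fair classifiers, so it is fair.

\emph{Number of rounds.} Let $\Phi=\sum_y\ln\rho_y$. Initially $\Phi=K\ln((1+\varepsilon)/K)$. Always $\rho_y\le1+\beta\le1+\varepsilon$, so $\Phi$ can grow by at most $K\ln K$ in total. In a round that does not stop, put $x_y=\sigma_y/\rho_y$, so that $\alpha\sum_y x_y>\varepsilon$. The update increases $\Phi$ by
\[
\sum_y\ln(1+\alpha x_y)-K\ln(1+\alpha)\ \ge\ \ln\Bigl(1+\alpha\sum_y x_y\Bigr)-K\alpha\ \ge\ \ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}.
\]
With $t=\varepsilon/(1+\varepsilon)$, the last expression is $-\ln(1-t)-t\ge t^2/2\ge\varepsilon^2/8$. So there are at most $8\varepsilon^{-2}K\ln K$ updates, and at most $T$ calls.

\emph{Estimation.} Let $\hat r$ be the mean of $n$ independent Bernoulli$(r)$ variables. Bernstein's inequality gives
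\[
\Pr\bigl[|\hat r-r|>\varepsilon(r+\beta)\bigr]\le2\exp\bigl(-3n\varepsilon^2\beta/8\bigr)\le\delta/(KT).
\]
The examples in each round are fresh. By a union bound, with probability at least $1-\delta$, every round and every class satisfy
\[
(1-\varepsilon)(r_y(g)+\beta)\le\sigma_y\le(1+\varepsilon)(r_y(g)+\beta).
\]
Assume this from now on. Since $h$ and $\rho$ are updated by the same convex combination, induction gives $\rho_y\le(1+\varepsilon)(r_y(h)+\beta)$.

\emph{Utility.} Let $g$ be the classifier of the last round. By the WLA and the stopping test, every classifier $g'\in\M$ satisfies
\[
\sum_y\frac{r_y(g')}{\rho_y}\le\frac1\gamma\sum_y\frac{r_y(g)}{\rho_y}\le\frac{(1+\varepsilon)K}{\gamma(1-\varepsilon)}=:\kappa.
\]
Take $f$ and $c_y$ as in Lemma~\ref{lem:two}. By \eqref{eq:trivial}, $\beta\sum_y c_y\le\varepsilon V_0(u)\le\varepsilon V(h,u)$. Part (i) then gives $\sum_y\rho_y c_y\le(1+\varepsilon)^2V(h,u)$. Part (ii) and Cauchy--Schwarz give
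\[
\Bigl(\sum_y c_y\Bigr)^2\le(1+\varepsilon)^2\kappa\,V(h,u)\,V_0(u).
\]
Take the supremum over $f$, and use $(1-\varepsilon)/(1+\varepsilon)^3\ge1-4\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{a:stat}

For a rule $g$, let $v_z(g)=\E[\phi(Y)\one\{Z=z\}]$, and let $\mu=\E\,\phi(Y)$. We use only the following facts about fair rules $g$ and $\phi$-tasks $u$:
\begin{equation}\label{eq:facts}
\sum_z v_z(g)=\mu,\qquad\langle u_a,v_z(g)\rangle\ge0,\qquad V(g,u)=\sum_z\max_a\langle u_a,v_z(g)\rangle,
\end{equation}
together with $V_0(u)=\max_a\langle u_a,\mu\rangle$. These are unchanged if the $u_a$ are projected onto the span of all the vectors $v_z(g)$. The claimed bound only improves as $d$ decreases, so we may assume that this span is $\R^d$. They are also unchanged under $v\mapsto Av$ and $u_a\mapsto A^{-\top}u_a$, for invertible $A$. Write $|\cdot|$ for the Euclidean norm.

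\subsection{Choosing the Release}

\begin{lemma}\label{lem:lewis}
There are coordinates and a rule $h\in\M$ such that:
\begin{itemize}
\item[(i)] $\sum_z|v_z(g)|\le d$ for every $g\in\M$;
\item[(ii)] $\sum_z|Uv_z(h)|\ge0.99\,k\,\det(UU^\top)^{1/(2k)}$ for every $k\le d$ and every $k\times d$ matrix $U$.
\end{itemize}
\end{lemma}

\begin{proof}
For a $d\times d$ matrix $B$, define
\[
F_g(B)=\sum_z|Bv_z(g)|,\qquad F(B)=\sup_{g\in\M}F_g(B).
\]
The function $F$ is finite because $\phi$ is integrable, and it is a norm because the $v_z(g)$ span $\R^d$. Choose $A$ maximizing $|\det A|$ subject to $F(A)\le d$, and change coordinates so that $A=I$. This gives (i).

For any $B$ and $t>0$, maximality and homogeneity give
\[
\det(I+tB)\le\bigl(F(I+tB)/d\bigr)^d\le\bigl(1+tF(B)/d\bigr)^d.
\]
Comparing terms of first order in $t$ yields $\tr B\le F(B)$.

Since also $F(B)>0$ for $B\ne0$, the open sets $\{B:F_g(B)>0.99\tr B\}$ cover the unit sphere of matrices. Take a finite subcover, indexed by $g_1,\dots,g_n$. By homogeneity, $\max_iF_{g_i}(B)\ge0.99\tr B$ for all $B$. The function
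\[
(p,B)\mapsto\sum_ip_iF_{g_i}(B)-0.99\tr B
\]
is affine in the probability vector $p$, and convex and continuous in $B$. By the minimax theorem, there is one $p$ for which it is nonnegative on the unit ball, and hence everywhere. Let $h$ be the mixture (M2) of the $g_i$ with weights $p$. Then $F_h=\sum_ip_iF_{g_i}$, so $F_h(B)\ge0.99\tr B$ for all $B$.

For (ii), write the singular value decomposition $U=O_1\Sigma O_2^\top$, where $O_1$ is $k\times k$ orthogonal and $O_2$ is $d\times k$ with orthonormal columns. The matrix $B=O_2\Sigma O_2^\top$ satisfies $|Bv|=|Uv|$ for all $v$. By the AM--GM inequality, $\tr B=\tr\Sigma\ge k\det(UU^\top)^{1/(2k)}$.
\end{proof}

\subsection{Lift Forces Volume}

Work in these coordinates, and scale the task so that $V_0(u)=1$. Let $\Delta_j$ be the largest $j$-dimensional volume of a parallelepiped spanned by $j$ of the vectors $u_a$, with repetitions allowed. Set $\Delta_0=1$.

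\begin{lemma}\label{lem:vol}
Suppose that a fair rule whose outputs are actions has expected utility $\ell\ge1$. Then $\ell\le d$, and $k=\lfloor\ell\rfloor$ satisfies $\Delta_k^{1/k}\ge\ell/(ed)$.
\end{lemma}

\begin{proof}
Let $v_a$ be the vectors of this rule, so that $\ell=\sum_a\langle u_a,v_a\rangle$. Suppose that $\Delta_j>0$, attained by $u_{a_1},\dots,u_{a_j}$. Decompose
\[
u_a=\sum_{i=1}^jc_{ai}u_{a_i}+u_a^\perp,
\]
where $u_a^\perp$ is orthogonal to $u_{a_1},\dots,u_{a_j}$.

Replacing $u_{a_i}$ by $u_a$ gives a parallelepiped whose projection onto the span of the original one has volume $|c_{ai}|\Delta_j$. Projection does not increase volume, so $|c_{ai}|\le1$. Appending $u_a$ gives volume $\Delta_j|u_a^\perp|$, so $|u_a^\perp|\le\Delta_{j+1}/\Delta_j$. By \eqref{eq:facts} and Lemma~\ref{lem:lewis}(i),
\[
\ell\le\sum_{i=1}^j\sum_a\langle u_{a_i},v_a\rangle+\frac{\Delta_{j+1}}{\Delta_j}\sum_a|v_a|\le j+d\,\frac{\Delta_{j+1}}{\Delta_j}.
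\]
By induction, $\Delta_{j+1}\ge\Delta_j(\ell-j)/d>0$ for every integer $0\le j<\ell$. As $\Delta_{d+1}=0$, this forces $\ell\le d$. Finally, $\ell-j\ge(\ell/k)(k-j)$ and $k!\ge(k/e)^k$, so
\[
\Delta_k\ge d^{-k}(\ell/k)^k\,k!\ge\bigl(\ell/(ed)\bigr)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Take $h$ from Lemma~\ref{lem:lewis}, and $\ell$ and $k$ from Lemma~\ref{lem:vol}. Let the rows of $U$ be $k$ utility vectors attaining $\Delta_k$, so that $\det(UU^\top)^{1/2}=\Delta_k$. The vectors $x_z=Uv_z(h)$ are nonnegative, and \eqref{eq:facts} gives
\[
\sum_z\|x_z\|_\infty\le V(h,u),\qquad\sum_z\|x_z\|_1\le k.
\]
Using $|x|^2\le\|x\|_\infty\|x\|_1$ and Cauchy--Schwarz,
\[
\frac{0.99\,k\,\ell}{ed}\le\sum_z|x_z|\le\sqrt{k\,V(h,u)}.
\]
Since $k\ge\ell/2$,
\[
V(h,u)\ge\frac{0.99^2}{2e^2}\cdot\frac{\ell^3}{d^2}\ge\frac{\ell^3}{16d^2}.
\]
Take the supremum over fair rules, so that $\ell$ tends to $\lambda(u)$. The lift is also at least $1$. Hence the price is at most
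\[
\sup_{\lambda\ge1}\min\{\lambda,\,16d^2/\lambda^2\}=(16d^2)^{1/3}<3d^{2/3}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:kl}}\label{a:kl}

\begin{proof}
Let $n=K/2$. Take $X_1,X_2$ independent and uniform on $\mathbb Z_n$, and $S=X_2-X_1$. Let $J\in\{1,2\}$ be independent of them, with $\PP(J=2)=\eta:=1/(1+n\ln n)$, and put $Y=(J,X_J)$. Each $X_j$ is independent of $S$, so it is an exactly fair rule. For any rule,
\[
H(Y\mid Z)=H(J)+(1-\eta)H(X_1\mid Z)+\eta H(X_2\mid Z).
\]
A minimizer $h$ does at least as well as the rule $X_1$, so
\[
H(X_1\mid Z)\le\frac{\eta\ln n}{1-\eta}=\frac1n.
\]
Every distribution $p$ satisfies $1-\max_bp_b\le-\ln\max_bp_b\le H(p)$. Thus the most likely value $\hat X_1$ of $X_1$ given $Z$ is wrong with probability at most $1/n$.

Let $\hat X_2$ be any function of $Z$. By \eqref{eq:fair}, $\hat X_2-\hat X_1$ equals $S$ with probability at most $1/(\tau n)$. Therefore
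\[
\PP(\hat X_2=X_2)\le\frac1{\tau n}+\frac1n\le\frac2{\tau n}.
\]
The task $u(a,(j,b))=\one\{j=2,\ a=b\}$ has $V^*(u)=\eta$ and $V(h,u)\le2\eta/(\tau n)$. So the price is at least $\tau n/2=\tau K/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{a:blind}

\begin{proof}
Put $n=\lambda$ and $k=K/n$. Let $\Pi$ be the polytope of distributions on $[n]^k$ whose $k$ marginals are all uniform. Let $S$ be a uniformly random vertex of $\Pi$, and draw $X$ from $S$. Permuting the symbols in any coordinate permutes the vertices, so $X$ is uniform on $[n]^k$. Let $J$ be independent and uniform on $[k]$, and put $Y=(J,X_J)$. The label is uniform within every group, so both rates equal $1$.

For $j\in[k]$, define the task
\begin{equation}\label{eq:task}
u_j(a,(i,b))=\one\{i=j,\ a=b\}.
\end{equation}
Then $V_0(u_j)=1/K$. The rule $X_j$ is exactly fair and earns $1/k$, the most that any rule can. So $\lambda(u_j)=n$.

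Let $h\in\M_\tau$ be blind. Fix an output $z$ and write $f=h(z\mid\cdot)$. Consider the linear program
\[
\max\Bigl\{\sum_xp(x)f(x):\ p\ge0,\ \sum_{x:\,x_j=b}p(x)\le\frac1n\ \text{ for all } j,b\Bigr\}.
\]
A feasible $p$ of total mass below $1$ can be completed to an element of $\Pi$ by adding a multiple of the product of its marginal deficits. Since $f\ge0$, the optimum is therefore attained at a vertex of $\Pi$. It equals $\max_s\PP(z\mid s)$, which is at most $\PP(z)/\tau$ by \eqref{eq:fair}.

By duality, there are functions $f_j\colon[n]\to[0,\infty)$, with means $m_j=\frac1n\sum_bf_j(b)$, such that
\[
f(x)\le\sum_jf_j(x_j)\ \text{ for all } x,\qquad\sum_jm_j\le\PP(z)/\tau.
\]
The coordinates of $X$ are independent and $f_j(b)\le nm_j$. Hence
\[
\sum_j\max_b\E[f(X)\mid X_j=b]\le\sum_j\Bigl(nm_j+\sum_{i\ne j}m_i\Bigr)\le\frac{(n+k-1)\,\PP(z)}{\tau}.
\]
The lift of $h$ on $u_j$ is $\sum_z\max_b\E[h(z\mid X)\mid X_j=b]$. Summing over $z$ and averaging over $j$, some task has lift at most
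\[
\frac{n+k-1}{k\tau}=\frac1\tau\Bigl(1+\frac{n(n-1)}{K}\Bigr).
\]

For the last claim, take $n=k=\lfloor\sqrt K\rfloor$. If $n^2<K$, split one label at random into copies that the tasks treat alike. The price is then at least $\tau n^2/(2n-1)\ge\tau n/2$.
\end{proof}

Taking $\phi(Y)$ to be the indicator vector of the label gives the lower bound in the last row of Table~\ref{tab}.

\section{Proof of Theorem~\ref{thm:aware}}\label{a:aware}

\subsection{Weak Budgets}

\begin{proof}[Proof of (a)]
Let $k=\lceil n\ln(n/\tau)\rceil$. Take $X$ uniform on $\mathbb Z_n^k$ and $S=(X_2-X_1,\dots,X_k-X_1)$. Put $Y=(J,X_J)$, with $J$ independent and uniform on $[k]$. The attribute $S$ is uniform and independent of each $X_j$, so both rates equal $1$ and each $X_j$ is exactly fair. For the tasks \eqref{eq:task}, the ratio $V(h,u_j)/V^*(u_j)$ is the best probability of guessing $X_j$ from $Z$.

Let $h\in\M_\tau$. Given $S$, the vector $X$ is uniform on $n$ points. So \eqref{eq:fair} gives $\PP(z\mid x)\le n\,\PP(z)/\tau$, that is,
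\[
\PP(x\mid z)\le(n/\tau)\,\PP(x).
\]
For any $b\in\mathbb Z_n^k$, let $C_b=|\{j:X_j=b_j\}|$. By Jensen's inequality,
\[
\E[C_b\mid z]\le\ln\E[e^{C_b}\mid z]\le\ln\frac n\tau+k\ln\Bigl(1+\frac{e-1}n\Bigr)\le\frac{ek}n.
\]
Take $b$ to be the vector of best guesses given $z$, and average over $z$. Some $X_j$ is guessed with probability at most $e/n$, so the price is at least $n/e$. Finally, $n\ln(n/\tau)>1$ gives $K\le2n^2\ln(n/\tau)\le2n^2\ln(K/\tau)$.
\end{proof}

\subsection{Menus of Datasets}

\begin{proof}[Proof of (b)]
Let $S$ and $X$ be independent and uniform on $[m]$ and $\mathbb Z_n$, and put $Y=(S,X)$. For $t\in\mathbb Z_n^m$, define
\[
u_t(a,(s,x))=\one\{a=x+t_s\}.
\]
The rule $X+t_S$ is exactly fair, so $V^*(u_t)=1$. For $h\in\M_\tau$, \eqref{eq:fair} gives $V(h,u_t)\le D_h(t)/(\tau m)$, where
\[
D_h(t)=\sum_z\PP(z)\max_a\sum_s\PP(X=a-t_s\mid s,z).
\]
Draw $t$ uniformly. For fixed $a$ and $z$, the $m$ terms of the inner sum are independent, lie in $[0,1]$ and have mean $1/n$. Use Jensen's inequality over $z$, bound the maximum over $a$ by a sum, and apply $e^\xi\le1+(e-1)\xi$ on $[0,1]$. This gives
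\[
\E_t\,e^{D_h(t)}\le n\,e^{(e-1)m/n}.
\]
Summing over the $N$ rules $h_1,\dots,h_N$, there is a $t$ with
\[
\max_iD_{h_i}(t)\le\ln(nN)+\frac{(e-1)m}n\le\frac{em}n.
\]
Hence $V(h_i,u_t)\le e/(\tau n)$ for every $i$. As before, $K\le2n^2\ln(nN)\le2n^2\ln(KN)$.
\end{proof}

\end{document}
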